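# The Price of Delayed Labels in Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online conformal predictor should keep its number of misses within a budget $B$ of the target on every data sequence. It should also have accurate conditional coverage when the data are random. We determine the optimal trade-off between these requirements when labels arrive $H$ rounds late. For the absolute coverage error, we give the minimax rate for every horizon, budget and delay, and every range of dependence up to the delay. For the squared error on independent data, we find the exact asymptotic constant: at miss level $\alpha$, the delay acts as a deduction of $H/2+\sqrt{\alpha(1-\alpha)H\log H}$ from the budget. The standard reduction to $H$ interleaved predictors loses factors of order $H$ and $H^2$, respectively, on independent data.

## 1. Introduction

Online conformal prediction adjusts prediction sets so that their miss frequency tracks a level $\alpha$ on arbitrary data [1, 2]. By itself this guarantee is weak, since alternating between the empty set and the whole label space also meets it [3]. One therefore also wants each set to have a miss probability close to $\alpha$ when the data are random [4, 5]. The two goals conflict. Gui, Barber and Ma [6] study the smallest cumulative error in conditional coverage under a worst-case constraint on the miss count, and find a phase transition. Closely related trade-offs appear in [7, 8]. These results concern the standard protocol, where each label is seen before the next set is issued.

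Labels often arrive much later, and in multi-step forecasting a delay is unavoidable. Several methods retain long-run coverage under delay [9–13], and any method can be adapted by running interleaved copies [14, 15]. To our knowledge, however, the optimal trade-off under delay was unknown. It was not even clear whether a delay must multiply the error, as it does under interleaving.

We settle this question. Suppose that the miss count must stay within $B$ of $\alpha t$ for $T$ rounds, that labels are delayed by $H$ rounds, and that observations $k\le H$ rounds apart are independent. With $b=B-H/2$, the minimax cumulative absolute error in conditional coverage is of order

$$
H+\sqrt{kT}+T\left(\frac{(-b)^+}{H}+\frac{k}{b^++\sqrt{kH}}\right)
$$

(Theorem 5). Once $B\ge H$, the delay costs only an additive term, and it is the dependence that multiplies the error. For independent data and $\sigma^2=\alpha(1-\alpha)$, the optimal squared error per round is asymptotic to

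$$
\frac{\pi^2\sigma^4}{4\left(B-H/2-\sigma\sqrt{H\log H}\right)^2}
$$

when $b$ is large and exceeds $\sigma\sqrt{H\log H}$ by a constant factor. Below this threshold we determine the exponent of the error (Theorem 6).

**Notation.** We write $x^+=\max\{x,0\}$, and use $\wedge$ and $\vee$ for minimum and maximum. Logarithms are natural. The level $\alpha\in(0,1)$ is fixed, and $\sigma^2=\alpha(1-\alpha)\le\alpha\wedge(1-\alpha)$. Positive constants $c,C$ depend only on $\alpha$ and may change from line to line. Further dependence is shown by a subscript. The symbol $\asymp$ denotes equality up to such constants.

## 2. Problem formulation

In round $t=1,\dots,T$, a predictor chooses a threshold $q_t\in[-\infty,\infty]$ and reports all labels whose nonconformity score is at most $q_t$. The true label has score $Z_t\in\mathbb R$, so a miss is indicated by $y_t=\mathbf 1(Z_t>q_t)$. The threshold may depend on $Z_1,\dots,Z_{t-H}$ and on an independent random seed. Immediate feedback is the case $H=1$. A round is *trivial* if $q_t=\pm\infty$, and *regular* otherwise.

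Let $B_t\ge1$ be a nondecreasing budget. A predictor is *admissible* if, for every score sequence, with probability one,

$$
\boxed{\;|S_t|\le B_t\ \text{ for all }t\le T,\qquad S_t=\sum_{i=1}^t(y_i-\alpha).\;}\tag{1}
$$

Accuracy is measured on random scores. For $1\le k\le H$, let $\mathcal P_k$ be the class of laws under which

- all $Z_t$ have the same continuous distribution function $F$, and
- for every $t$, $(Z_i)_{i\le t}$ is independent of $(Z_i)_{i\ge t+k}$.

Thus $k=1$ gives i.i.d. scores, while $k=H$ allows the overlap typical of $H$-step forecast errors. Since $k\le H$, the miss probability given everything the predictor knows is $p_t=1-F(q_t)$. The quantities of interest are

$$
\boxed{\;R_\nu=\inf_{\text{admissible}}\ \sup_{\mathcal P_k}\ \sum_{t=1}^T\mathbb E|p_t-\alpha|^\nu,\qquad \nu\in\{1,2\}.\;}\tag{2}
$$

The predictor knows $\alpha$, $H$, $k$ and the budget, but not $F$. Throughout, we set

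$$
v_t=p_t-\alpha,\qquad \mu=(\alpha-\tfrac12)H,\qquad b_t=B_t-H/2,
$$

and write $B$ and $b$ when the budget is constant. The seed and $Z_1,\dots,Z_t$ generate the $\sigma$-field $\mathcal F_t$. Every trivial round has $|v_t|\ge\sigma^2$.

## 3. Method

Our predictor feeds a forecast of $S_t$ through a tangent gain. A gate then replaces the proposed set by a trivial one whenever the unresolved outcomes could break (1).

The ingredients have precedents. Tangent integrators were introduced to conformal prediction in [2]. The tangent is also the drift of Brownian motion conditioned to stay in an interval [16], which explains the constant $\pi^2$. Hult, Zachariah and Stoica [12] obtain one-sided multi-step coverage by charging each unresolved nontrivial set as a miss, and our gate is a two-sided form of that rule. Replacing an unresolved outcome by its nominal level is a Smith predictor [17], used for delayed coverage in [13]. Here the gate sees worst-case outcomes while the gain sees nominal ones, and we prove that this combination is optimal.

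### 3.1 Unresolved outcomes

All lower bounds that involve the budget rest on the following constraint.

**Lemma 1.** *Let a predictor be admissible for a constant budget, and let $N_t$ be the number of trivial rounds in $(t,t+H]$. Under any law of the scores, almost surely,*

$$
|S_t-\mu|\le b+N_t,\qquad 0\le t\le T-H.\tag{3}
$$

*Proof.* Fix $Z_1,\dots,Z_t$. Together with the seed, they determine $q_{t+1},\dots,q_{t+H}$. Set the next $H$ scores equal to an integer $z$. Almost surely, (1) holds for all $z$ simultaneously. Letting $z\to\infty$ gives $S_t+(1-\alpha)H-N_t\le B$. Letting $z\to-\infty$ gives $S_t-\alpha H+N_t\ge-B$. These two inequalities are (3), and Fubini's theorem extends them to random scores. ∎

### 3.2 Admissible predictor

The parameters are a constant $D\ge20$ and nondecreasing scales $\ell_t\ge D$. They define nested symmetric intervals

$$
J_t=\{x:\ |x|<\pi\ell_t/2,\ \ \ell_t\cos(x/\ell_t)\ge D\}.
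$$

The predictor keeps a state $X_t$ and a remainder $r_t$, which is worked off by trivial rounds. Initialize $X'_0=0$, $r_0=-\mu$, and $\xi_i=0$ for $i\le0$. Round $t$ has four steps.

1. **Update.** Let $\tilde X_t=X'_{t-1}+\xi_{t-H}$, and let $X_t$ be its projection onto $J_t$. Define the overflow $o_t=\tilde X_t-X_t$, and set $\tilde r_t=r_{t-1}+o_t$.

2. **Gain.** Set
$$
u_t=-\frac{\sigma^2}{\ell_t}\tan\frac{X_t}{\ell_t},\qquad a_t=\alpha+u_t,\qquad X'_t=X_t+u_t .
$$

3. **Gate.** Let $A_t$ consist of $t$ and the regular rounds in $(t-H,t)$. Declare the round regular if $t\ge2H$, $|\tilde r_t|\le1$, and
$$
\mu+1+(X'_t)^++\sum_{i\in A_t}(1-a_i)\le B_t,\qquad
-\mu+1+(-X'_t)^++\sum_{i\in A_t}a_i\le B_t.\tag{4}
$$

4. **Output.** In a regular round, let $q_t$ be the empirical $(1-a_t)$-quantile of $Z_1,\dots,Z_{t-H}$. Set $r_t=\tilde r_t$ and $\xi_t=y_t-a_t$; the latter is first used in round $t+H$. In any other round, choose $q_t=\pm\infty$ so that $y_t=\mathbf 1(\tilde r_t<0)$. Set $r_t=\tilde r_t+y_t-a_t$ and $\xi_t=0$.

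Put $\rho_t=1/(\ell_t\cos(X_t/\ell_t))\in[1/\ell_t,1/D]$. Then $|u_t|=\sigma^2\rho_t|\sin(X_t/\ell_t)|\le(\sigma^2/D)(1\wedge|X_t|)$. Consequently, $X'_t$ lies between $0$ and $X_t$, and for all $t$ and $i$,

$$
\sigma^2/2\le a_t\le1-\sigma^2/2,\qquad |u_t+\xi_i|\le1,\qquad |o_t|\le1.\tag{5}
$$

**Theorem 2.** *If $B_1\ge|\mu|+1$, the predictor is admissible.*

*Proof.* We have

$$
S_t=\mu+r_t+X'_t+\sum_{t-H<i\le t}\xi_i,
$$

because both sides vanish at $t=0$ and have increments $y_t-\alpha$. Hence $S_t\le G_t$, where

$$
G_t=\mu+(r_t\vee1)+(X'_t)^++\sum_{\substack{t-H<i\le t\\ i\text{ regular}}}(1-a_i).
$$

Initially $G_0=(\mu+1)^+\le B_1$. In a regular round, $G_t\le B_t$ by (4). In a trivial round, $G_t\le G_{t-1}$, because no step increases it:

- Adding $\xi_{t-H}$ raises the positive part of the state by at most the term that leaves the sum.
- A positive overflow lowers that positive part by the amount added to the remainder. A negative overflow leaves it at zero and lowers the remainder.
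- The gain gives $(X'_t)^+\le X_t^+$.
- The output gives $r_t\vee1\le\tilde r_t\vee1$.

By induction, $S_t\le B_t$. The symmetric argument, using the second test in (4), gives $-S_t\le B_t$. ∎

### 3.3 Cost of the gain and the gate

In this subsection $k=1$. Let $e_t=\mathbb E[\xi_t\mid\mathcal F_{t-1}]$, which equals $p_t-a_t$ in regular rounds and zero otherwise. Since $F$ is continuous, $|e_t|$ is at most the uniform error of the empirical distribution function of $n=t-H\ge t/2$ scores. That error exceeds $x$ with probability at most $2e^{-2nx^2}$ [18]. Thus

$$
\mathbb E|e_t|\le Ct^{-1/2},\qquad \mathbb E|e_t|^{5/2}\le Ct^{-5/4}.\tag{6}
$$

**Remark 1.** Theorem 2 and the upper bounds below never use that $y_t$ is binary. They remain true if a round is a batch of scores sharing one threshold, $y_t\in[0,1]$ is its fraction of misses, and different batches are independent with marginals $F$. The empirical quantile is then computed from the first score of each batch.

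**Lemma 3.** *The predictor satisfies*

$$
\sum_{t\le T}\ell_t^{3/2}\,\mathbb E\rho_t^{5/2}\le C\sum_{t\le T}\left(\ell_t^{-1}+\ell_t^{3/2}t^{-5/4}\right).\tag{7}
$$

*If $\ell_t\equiv\ell$, then also*

$$
\sum_{t\le T}\mathbb Eu_t^2\le T\left(\sigma^4\ell^{-2}+C\ell^{-5/2}\right)+C\sqrt T.\tag{8}
$$

*Proof.* Write $s=t+1-H$ and $\Delta=\tilde X_{t+1}-X_t=u_t+\xi_s$. Set $u_s=\rho_s=e_s=0$ for $s\le0$. Let $\mathbb E_*$ denote expectation given $\mathcal F_{t-H}$, which determines $X_t$.

If $s$ is regular, then $y_s^2\le y_s$ gives $\mathbb E_*\xi_s^2\le a_s(1-a_s)+|e_s|$. In all cases, therefore,

$$
\mathbb E_*\Delta=u_t+e_s,\qquad \mathbb E_*\Delta^2\le\sigma^2+|u_s|+u_t^2+2|e_s|.\tag{9}
$$

Let $m=\sec(X_t/\ell_t)=\ell_t\rho_t$. The function $\ell_t\cos(x/\ell_t)$ is 1-Lipschitz and is at least 20 at $X_t$. Since $|\Delta|\le1$, we have $0<\sec(x/\ell_t)\le20m/19$ for all $x$ between $X_t$ and $\tilde X_{t+1}$.

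Define $\psi=\sqrt{\sec}-1$ and $\Psi_t(x)=\ell_t\psi(x/\ell_t)$. The function $\psi$ is even and convex with $\psi(0)=0$. So neither projection nor an increase of the scale raises the potential, and $\Psi_{t+1}(X_{t+1})\le\Psi_t(\tilde X_{t+1})$. Moreover,

$$
\psi'=\tfrac12\sec^{1/2}\tan,\qquad \psi''\le\tfrac34\sec^{5/2}.
$$

Apply Taylor's theorem with (9), using $m/\ell_t\le1$ and $\frac38(\frac{20}{19})^{5/2}(1+\frac1{20}+\frac1{1600})<\frac9{20}$. This gives

$$
\begin{aligned}
\mathbb E_*\Psi_{t+1}(X_{t+1})-\Psi_t(X_t)
&\le\frac{\sigma^2}{\ell_t}\left(-\frac{m^{1/2}(m^2-1)}2+\frac{9m^{5/2}}{20}\right)+Cm^{3/2}|e_s|\\
&\le-\frac{\sigma^2m^{5/2}}{40\,\ell_t}+\frac C{\ell_t}+C\ell_t^{3/2}|e_s|^{5/2},
\end{aligned}
$$

where the second line uses Young's inequality. If $e_s\neq0$, then $s\ge2H$ and hence $s\ge t/2$. Summing over $t$, with $X_1=0$, $\Psi_t\ge0$ and (6), proves (7).

For constant $\ell$, consider $\Phi(x)=-\log\cos(x/\ell)$. At $X_t$ we have $\sigma^2\Phi'=-u_t$ and $\sigma^4\Phi''=\sigma^4\rho_t^2=\sigma^4\ell^{-2}+u_t^2$. Between $X_t$ and $\tilde X_{t+1}$ we have $|\Phi'''|\le C\rho_t^3$. Taylor's theorem, (9) and $\rho_t^2|u_s|\le\rho_t^3+\rho_s^3$ yield

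$$
2\sigma^2\left(\mathbb E_*\Phi(X_{t+1})-\Phi(X_t)\right)\le-u_t^2+\sigma^4\ell^{-2}+C\left(\rho_t^3+\rho_s^3+|e_s|\right).
$$

By (7), $\sum_t\mathbb E\rho_t^3\le\sum_t\mathbb E\rho_t^{5/2}\le C(T\ell^{-5/2}+1)$. Summing again proves (8). ∎

To count trivial rounds, define

$$
\zeta_t=(\xi_t-e_t)\,\mathbf 1(|e_t|\le\sigma^2/D).
$$

These are martingale differences with $|\zeta_t|\le1$ and conditional variances at most $\sigma^2(1+2/D)$. They satisfy $|\xi_t-\zeta_t|\le D|e_t|/\sigma^2$. Let $M_j$ be the maximum of $|\sum_{i\in I}\zeta_i|$ over intervals $I\subset((j-2)H,jH]$ with at most $H$ indices. Let $O$ be the number of rounds with $o_t\ne0$. In each such round, $\rho_t=1/D$.

**Lemma 4.** *The number $K$ of trivial rounds satisfies*

$$
\mathbb EK\le C\Big(H+D\sqrt T+\mathbb EO+\sum_{1\le j<T/H}\mathbb E\max_{jH<t\le(j+1)H\wedge T}\big(M_j+2+\tfrac\pi2\ell_t-b_t\big)^+\Big).
$$

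*Proof.* Fewer than $2H$ rounds have $t<2H$.

Next, consider the integer $\lceil2(|r|-1)^+/\sigma^2\rceil$, where $r$ is the current remainder. It starts at no more than $CH$, and each overflow raises it by at most $C$. By (5), the output step lowers it by at least one when $|\tilde r_t|>1$, and leaves it at zero otherwise. So at most $C(H+O)$ rounds have $|\tilde r_t|>1$.

It remains to count failures of (4) with $t\ge2H$. Suppose the first test fails, and let $n_t$ be the number of trivial rounds in $(t-H,t)$. Using $\mu+(1-\alpha)H=H/2$ and $1-a_i\ge\sigma^2/2$, we obtain

$$
\tfrac12\sigma^2n_t<1+\Gamma-b_t,\qquad \Gamma=(X'_t)^+-\sum_{t-H<i\le t}u_i.
$$

If $X_i\le0$ throughout $(t-H,t]$, then $\Gamma\le0$. Otherwise, let $\tau$ be the last index in that window with $X_\tau>0$. Then $u_i\ge0$ for $\tau<i\le t$, and $(X'_t)^+\le X'_\tau$. Since $X'_i=X'_{i-1}+\xi_{i-H}-o_i+u_i$,

$$
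\Gamma\le X'_\tau-\sum_{t-H<i\le\tau}u_i=X'_{t-H}+\sum_{t-H<i\le\tau}(\xi_{i-H}-o_i).
$$

For $t$ in the block $(jH,(j+1)H]$, it follows that

$$
n_t+1\le\frac2{\sigma^2}\Big(M_j+2+\tfrac\pi2\ell_t-b_t+\sum_{(j-2)H<i\le jH}|\xi_i-\zeta_i|+\sum_{(j-1)H<i\le t}|o_i|\Big).
$$

By symmetry, the same bound holds if the second test fails. Apply it to the last failure in the block, for which $n_t+1$ bounds the number of failures in the block. Each index enters each of the two sums for at most two blocks. Summing over $j$ and using (6) completes the proof. ∎

### 3.4 Minimax absolute error

Define

$$
\varphi(b)=\frac{(-b)^+}{H}+\frac{k}{b^++\sqrt{kH}}.
$$

This function is nonincreasing, and it is at most $3/2$ for $b\ge-H/2$.

**Theorem 5.** *Let $1\le k\le H\le T$. For every nondecreasing budget,*

$$
R_1\le C\Big(H+\sqrt{kT}+\sum_{t\le T}\varphi(b_t)\Big).\tag{10}
$$

*For every constant budget, $R_1\asymp H+\sqrt{kT}+T\varphi(b)$.*

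*Proof. Upper bound for $k=1$ and $B_1\ge|\mu|+1$.* Take $D=20$ and

$$
\ell_t=20+\min\{(b_t^++\sqrt H)/\pi,\ \sqrt t\}.
$$

Since $\ell_t\rho_t\ge1$, (7) gives $\sum_t\mathbb E\rho_t\le C(\sqrt T+\sum_t\varphi(b_t))$. Also,

$$
\sum_t|v_t|\le\sum_t(\rho_t+|e_t|)+K,\qquad O\le20\sum_t\rho_t.
$$

It therefore suffices to bound the last sum in Lemma 4. Put $M=M_j+34\sqrt H$. Doob's inequality gives $\mathbb EM^2\le CH$. Using $(M-x)^+\le M^2/(M+x)$ for $x\ge0$,

$$
\big(M_j+2+\tfrac\pi2\ell_t-b_t\big)^+\le(-b_t)^++(M-b_t^+/2)^+\le(-b_t)^++\frac{M^2}{b_t^+/2+\sqrt H}.
$$

The right side is nonincreasing in $t$. Block $j$ thus contributes at most $CH\varphi(b_{jH+1})$, and these terms sum to at most $C\sum_t\varphi(b_t)$. This proves (10) in the present case, without using $H\le T$.

*Upper bound in general.* Define

$$
H'=\Big\lceil\frac{H+k-1}{2k}\Big\rceil,\qquad B'_t=\frac{B_t}{2k}-1,\qquad b'_t=B'_t-\frac{H'}2,\qquad
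\varphi'_t=\frac{(-b'_t)^+}{H'}+\frac1{(b'_t)^++\sqrt{H'}}.
$$

Then $H/(2k)\le H'\le2H/k$ and $b'_t\ge b_t/(2k)-2$. We claim that $\varphi'_t\le C\varphi(b_t)$. For the second term this follows from $H'\ge1$. The first term is at most $(-b_t)^+/H+(4k/H)\mathbf 1(b_t<4k)$, and $\varphi(b_t)\ge k/(5H)$ when $b_t<4k$.

As long as $b'_t<1-\sigma^2H'$, use trivial rounds with $y_t=\mathbf 1(S_{t-1}<0)$, which keeps $|S_t|\le1$. In these rounds $\varphi'_t\ge c$, by its first term if $\sigma^2H'\ge2$ and by its second term otherwise. Their cost is therefore covered by (10).

Afterwards, $B'_t\ge|\alpha-\frac12|H'+1$. Cut the remaining rounds into batches of length $k$, and give them alternately to two copies of the predictor, as in Remark 1. The batches of one copy are independent, and each is fully observed $H'$ of that copy's batches later. Each copy uses delay $H'$ and, for each batch, the budget $B'_t$ of its first round.

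At time $t$, completed batches contribute at most $2kB'_t=B_t-2k$ to $|S_t|$. The current batch and the initial phase contribute at most $k$ together. Hence (1) holds. The first part of the proof bounds the cost of each copy per batch. Multiplying by $k$ and using the monotonicity of $\varphi$ gives (10).

*Lower bound from the budget.* For independent Bernoulli variables $y_1,\dots,y_n$ with means $p_i$, and any constant $x$,

$$
\mathbb E\Big|\sum_iy_i-x\Big|\ge\frac1{\sqrt{2n}}\sum_ip_i(1-p_i).\tag{11}
$$

To see this, take an independent copy $(y'_i)$ and let $N$ count the indices with $y_i\ne y'_i$. A sum of $N$ independent signs has mean absolute value at least $\sqrt{N/2}$ [19]. So the left side of (11) is at least $\frac12\mathbb E|\sum_i(y_i-y'_i)|\ge\frac12\mathbb E\sqrt{N/2}\ge\mathbb EN/(2\sqrt{2n})$.

Now draw independent values from any continuous $F$ and repeat each $k$ times. This law belongs to $\mathcal P_k$. Let $y_t^\circ$ be the miss indicator of the true $(1-\alpha)$-quantile, so that $\mathbb E|y_t-y_t^\circ|=\mathbb E|v_t|$.

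Let $n$ be the least multiple of $k$ with $n\ge H$ and $\sigma^2\sqrt{kn/2}\ge4b^+$. Then $\sqrt{kn}\asymp b^++\sqrt{kH}$, and $n\le2H$ if $b\le0$. For a multiple $t$ of $2n$ with $t+2n\le T$, Lemma 1 gives

$$
\Big|\sum_{t<i\le t+n}(y_i^\circ-\alpha)\Big|\le2b+N_t+N_{t+n}+\sum_{t<i\le t+n}|y_i-y_i^\circ|.
$$

By (11), the left side has mean at least $\sigma^2\sqrt{kn/2}$. Trivial rounds have $|v_i|\ge\sigma^2$, so

$$
(1+\sigma^{-2})\sum_{t<i\le t+2n}\mathbb E|v_i|\ge\sigma^2\sqrt{kn/2}-2b\ge cn\varphi(b).
$$

If $T\ge2n$, summing over these disjoint windows gives $R_1\ge cT\varphi(b)$. If $T<2n$, then $T\varphi(b)\le C(H+\sqrt{kT})$, and the next step suffices.

*Lower bound from estimation.* For $0<\delta\le\sigma^2/2$, let $F_\pm$ spread mass $\alpha\pm\delta$ uniformly on $[1,2]$ and the rest uniformly on $[0,1]$. A threshold $q_t\le1$ costs at least $\delta$ under $F_+$. A threshold $q_t>1$ costs at least $\delta$ under $F_-$. The two expected costs in a round therefore sum to at least $\delta(1-d)$, where $d$ is the total variation distance between the two laws of the observed data.

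In the first $H$ rounds $d=0$, so $\delta=\sigma^2/2$ gives $R_1\ge cH$. With $k$-fold repetition there are at most $2T/k$ independent values, each with Kullback–Leibler divergence at most $C\delta^2$. For $\delta=c\sqrt{k/T}$, Pinsker's inequality gives $d\le1/2$ in every round. Hence $R_1\ge c\sqrt{kT}$. ∎

### 3.5 Exact squared error

Under squared error, a trivial round is far more expensive than a small adjustment of the level. Moderate deviations of the unresolved outcomes then matter, and they produce a second deduction from the budget.

**Theorem 6.** *Let $k=1$, let the budget be constant, and put $\theta=\sigma\sqrt{H\log H}$. Let $V=V(B,H)$ be any limit point of $R_2/T$ as $T\to\infty$.*

*(a) Fix $\delta>0$. If $b\to\infty$ and $H$ varies arbitrarily subject to $b\ge(1+\delta)\theta$, then*

$$
V=(1+o(1))\,\frac{\pi^2\sigma^4}{4(b-\theta)^2}.
$$

*(b) If $H\to\infty$, $b\ge0$ and $b/\theta\to\gamma\in[0,1]$, then $V=H^{-(1+\gamma^2)/2+o(1)}$.*

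*(c) If $b\le0$, then $V\asymp(|b|+\sqrt H)/H$.*

**Remark 2.** The lower bounds hold for every continuous $F$, even when the predictor knows $F$.

*Proof.* In case (a) we have $b^2/H\to\infty$. Indeed, this ratio is at least $b$ if $H\le b$, and at least $\sigma^2\log b$ otherwise.

*Upper bounds.* Case (c) follows from Theorem 5, since $R_2\le R_1$. In cases (a) and (b), the condition of Theorem 2 eventually holds.

We first show that for every $\varepsilon\in(0,1/2)$ there is a choice of $D$ such that

$$
\mathbb E(M_j-x)^+\le C_\varepsilon\Big(\sqrt H\,e^{-(1-\varepsilon)x^2/(2\sigma^2H)}+e^{-x/C_\varepsilon}\Big),\qquad x\ge0.\tag{12}
$$

We use Freedman's inequality [20]. For $n$ martingale differences bounded by one, with conditional variances at most $\omega$, some partial sum reaches $x$ in absolute value with probability at most $2\exp(-x^2/(2n\omega+2x))$.

Take a small $\kappa>0$ and $D\ge20\vee\kappa^{-1}$, so that we may use $\omega=\sigma^2(1+2\kappa)$. Place grid points $\lceil\kappa^2H\rceil$ apart in $((j-2)H,jH]$, starting at its first index. There are at most $2\kappa^{-2}+1$ of them. Every sum defining $M_j$ is a difference of two partial sums from one grid point, with lengths at most $(1+\kappa^2)H$ and $\kappa^2H$. If $M_j\ge x$, then in absolute value the first reaches $(1-\kappa)x$ or the second reaches $\kappa x$. Thus

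$$
\mathbb P(M_j\ge x)\le C_\kappa\exp\left(-\frac{(1-\kappa)^2x^2}{2(1+\kappa^2)H\omega+2x/\kappa}\right).
$$

The fraction is at least $(1-C\kappa)x^2/(2\sigma^2H)$ for $x\le\kappa^2\sigma^2H$, and at least $x/C_\kappa$ for larger $x$. Choosing $\kappa$ small and integrating the tail proves (12).

Now use a constant scale $\ell\ge D$. We have

$$
\sum_tv_t^2\le\sum_t(u_t^2+3|e_t|)+K,\qquad O\le\sum_t(D\rho_t)^{5/2}.
$$

Lemmas 3 and 4 therefore give

$$
V\le\frac{\sigma^4}{\ell^2}+\frac{C_\varepsilon}{\ell^{5/2}}+\frac CH\sup_j\mathbb E(M_j-x)^+,\qquad x=b-2-\frac{\pi\ell}2.\tag{13}
$$

For (a), fix $\lambda\in(0,1)$ and choose $\pi\ell/2=(1-\lambda)(b-\theta)-2$. Then $x=\theta+\lambda(b-\theta)$. For $\varepsilon\le\lambda^2\delta^2/4$,

$$
(1-\varepsilon)x^2\ge\theta^2+\lambda^2(b-\theta)^2/4.
$$

Also $e^{-\theta^2/(2\sigma^2H)}=H^{-1/2}$ and $b-\theta\ge\delta b/(1+\delta)$. By (12), the last term of (13) is at most

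$$
C'\big(H^{-1}e^{-c'b^2/H}+e^{-c'b}\big)=o(b^{-2}),
$$

where $c',C'>0$ do not depend on $b$ or $H$. Letting $\lambda\downarrow0$ gives the upper bound in (a).

For (b), take $\ell=\sqrt H$. If $\gamma>0$, then $x/\theta\to\gamma$, and (12) and (13) give $V\le H^{-(1+(1-\varepsilon)\gamma^2)/2+o(1)}$. Let $\varepsilon\downarrow0$. If $\gamma=0$, then $x\ge-C\sqrt H$ gives $V\le CH^{-1/2}$.

*Lower bounds.* Fix an admissible predictor and an i.i.d. law, and let $R=\sum_t\mathbb Ev_t^2$. In what follows, sums over $t$ run over $H\le t\le T-H$. Define

$$
W_t=S_{t-H}-\mu+\sum_{t-H<i\le t}v_i,\qquad Q_t=\sum_{t-H<i\le t}v_i^2.
$$

Both are determined by $\mathcal F_{t-H}$. Given $\mathcal F_{t-H}$, the misses $y_{t-H+1},\dots,y_t$ are independent Bernoulli variables with means $p_i$, and $S_t-\mu$ has mean $W_t$. Each round belongs to at most $H$ windows, so

$$
\sum_t\mathbb E(Q_t+N_t)\le CHR.\tag{14}
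$$

For (c), combine (3) and (11) with $p_i(1-p_i)\ge\sigma^2-|v_i|\ge\sigma^2/2-Cv_i^2$. This gives $\mathbb EN_t\ge|b|+c\sqrt H-C\,\mathbb EQ_t$, and (14) proves the claim.

For (a) and (b) we use Kolmogorov's converse exponential inequality [21, Lemma 8.1]. For each $\varepsilon>0$ there is $L_\varepsilon$ with the following property. A sum of independent centered variables bounded by one, with total variance $s^2$, exceeds $x$ with probability at least $e^{-(1+\varepsilon)x^2/(2s^2)}$ whenever $L_\varepsilon s\le x\le s^2/L_\varepsilon$.

Fix $g>0$ and $\varepsilon>0$. On the event $Q_t\le\sqrt H$, the conditional variance of $S_t$ differs from $\sigma^2H$ by at most $\sqrt{HQ_t}\le H^{3/4}$. For large $H$, each of the two deviations

$$
\pm(S_t-\mu-W_t)>g\theta+\sqrt H
$$

then has conditional probability at least $H^{-g^2/2-\varepsilon}$. If $|W_t|\ge b-g\theta$, one of them forces $N_t\ge\sqrt H$, by (3). Whether or not $Q_t\le\sqrt H$, we conclude that

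$$
Q_t+\mathbb E[N_t\mid\mathcal F_{t-H}]\ge H^{(1-g^2)/2-\varepsilon}\,\mathbf 1(|W_t|\ge b-g\theta).
$$

Together with (14), this gives

$$
\sum_t\mathbb P(|W_t|\ge b-g\theta)\le CH^{(1+g^2)/2+\varepsilon}R.\tag{15}
$$

In case (b), take $g>\gamma$. The events in (15) are eventually certain. Letting $g\downarrow\gamma$ and $\varepsilon\downarrow0$ proves the lower bound.

In case (a), pass to a subsequence on which $H$ is bounded or tends to infinity. We choose a radius $w$ such that

$$
\sum_t\mathbb P(|W_t|\ge w)\le CHR.\tag{16}
$$

If $H\to\infty$, take $w=b-g\theta$ with any fixed $g\in(0,1)$, and use (15) with small $\varepsilon$. If $H$ is bounded, take $w=b+H+1$. Then $|W_t|\ge w$ forces $N_t\ge1$, and (14) applies. In both cases,

$$
1\le\frac{w}{b-\theta}\le1+\frac{1-g}{\delta}+o(1).
$$

Fix $\lambda>0$ and set $\ell=2(1+\lambda)w/\pi$. Let $f$ be a smooth, compactly supported function equal to $-\log\cos x$ for $|x|\le\pi/(2+2\lambda)$. On that interval $f''-(f')^2=1$. On the whole line, $f$ and its first three derivatives are bounded by $C_\lambda$.

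With $s=t+1-H$, we have $W_{t+1}-W_t=v_{t+1}+(y_s-p_s)$. Given $\mathcal F_{t-H}$, the second term has mean zero and variance within $|v_s|$ of $\sigma^2$. Taylor's theorem, with derivatives evaluated at $W_t/\ell$, gives

$$
2\sigma^2\,\mathbb E\Big[f\Big(\frac{W_{t+1}}\ell\Big)-f\Big(\frac{W_t}\ell\Big)\Big]
\ge\mathbb E\Big[\frac{2\sigma^2f'v_{t+1}}\ell+\frac{\sigma^4f''}{\ell^2}\Big]
-C_\lambda\Big(\frac{\mathbb E|v_{t+1}|+\mathbb E|v_s|}{\ell^2}+\frac1{\ell^3}\Big).
$$

Add $\mathbb Ev_{t+1}^2$ to both sides and use the inequalities

$$
v^2+\frac{2\sigma^2f'v}\ell\ge-\frac{\sigma^4(f')^2}{\ell^2},\qquad
\frac{|v|}{\ell^2}\le\frac{v^2}\ell+\frac1{\ell^3},\qquad
f''-(f')^2\ge1-C_\lambda\mathbf 1(|W_t|\ge w).
$$

Summing over $t$ and applying (16) yields

$$
\Big(1+\frac{C_\lambda}\ell+\frac{C_\lambda H}{\ell^2}\Big)R+C_\lambda\ge(T-2H)\Big(\frac{\sigma^4}{\ell^2}-\frac{C_\lambda}{\ell^3}\Big).
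$$

Since $\ell\to\infty$ and $H/\ell^2\to0$, we get $V\ge(1-o(1))\sigma^4/\ell^2$. Letting $\lambda\downarrow0$ and $g\uparrow1$ completes the proof. ∎

## 4. Examples

### 4.1 Polynomial coverage rates

Requiring the miss frequency to be within $t^{-\beta}$ of $\alpha$ at all times, where $0<\beta<1$, corresponds to $B_t=t^{1-\beta}$. For $k\le H\le T$, with constants depending also on $\beta$,

$$
R_1\asymp T\wedge\Big(H^{1/(1-\beta)}+\sqrt{kT}+kT^\beta\Big).
$$

For the upper bound, at most $H^{1/(1-\beta)}$ rounds have $B_t\le H$. All later rounds have $\varphi(b_t)\le2kt^{\beta-1}$, so (10) applies.

For the lower bound, note that a predictor admissible for this budget is admissible for the constant budget $B_{T'}$ up to any time $T'\le T$. Theorem 5 with $T'=T$ gives the terms $H$ and $\sqrt{kT}$, and also $kT^\beta$ when $B_T\ge H$. Next take $T'=T\wedge\lfloor(H/4)^{1/(1-\beta)}\rfloor$. If $T'\ge H$, then $b_{T'}\le-H/4$ and Theorem 5 gives cost at least $cT'$. Otherwise the term $H$ already suffices.

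Thus, on independent data, a delay leaves the rate $T^{\max\{1/2,\beta\}}$ unchanged and adds a start-up cost of order $H^{1/(1-\beta)}$.

### 4.2 Interleaved predictors

Let $B\ge H$. The standard reduction assigns the rounds cyclically to $H$ immediate-feedback predictors, each with budget $B/H$. Apply the lower bound from the budget in Theorem 5 to each copy, with delay one. On i.i.d. data, the long-run absolute error per round is at least $cH/B$, whichever immediate-feedback method is used. By Jensen's inequality, the squared error is at least $cH^2/B^2$.

For large $B$, Theorems 5 and 6 attain $C/B$ and $C/B^2$. Interleaving therefore loses factors of order $H$ and $H^2$. When $k=H$, on the other hand, Theorem 5 shows that no method improves on the order $H/B$.

## 5. Discussion

We have separated three effects of delayed labels. The worst case of the unresolved outcomes takes $H/2$ from the budget. Under squared error, their random fluctuations take a further $\sigma\sqrt{H\log H}$. Dependence between scores multiplies the remaining absolute error by $k$ once $b\ge\sqrt{kH}$. The upper bounds also cover arbitrary delays of at most $H$, since early labels can be held back.

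Some refinements remain open. We have not tracked the dependence of the constants in Theorem 5 on $\alpha$. For $0<b\le(1+o(1))\theta$, Theorem 6 gives the exponent but not the constant. Finally, the accuracy guarantee uses a known bound on $k$, although admissibility does not depend on that bound being correct.
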